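# Sharp bounds on the length of safety certificates for noisy Lipschitz black boxes with several outputs

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper considers safe global maximization of a Lipschitz black box observed with bounded noise on an interval. A new point may be evaluated only after earlier trials have proved it safe. In the δ-Lipschitz framework of Sergeyev, Candelieri, Kvasov, and Perego each such proof uses one trial, and for one output nothing is lost by this. We determine how many trials have to be combined when there are $m\ge2$ outputs, and the Lipschitz constant $L$ and the noise level $\delta$ refer to the Euclidean norm. The task is to certify every point that all the trials together certify with the overestimates $(1+\eta)L$ and $(1+\varepsilon)\delta$. Let $\ell$ be the length of the interval in units of $\delta/L$. For sufficiently small $\varepsilon$, $0\le\eta\le\varepsilon$, and $\ell\ge\varepsilon^{-1/2}$, the number required in the worst case is, up to absolute constants,

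$$\sqrt{\min\{m,1/\varepsilon\}}\;\min\{\varepsilon^{-3/4}\ell^{1/2},\,(\varepsilon\eta)^{-1/2}\}.$$

First, a procedure selecting that many trials is described. Then, a problem is constructed where the whole interval can be explored safely, but every method with shorter certificates stops far from the global maximum.

**Keywords:** Safe global optimization; bounded noise; Lipschitz condition; lower bounds; Helly-type theorems.

## 1. Introduction

When a physical system is tuned by experiment, one bad setting can damage it. Safe optimization methods therefore start from a setting known to be harmless and move only to points whose safety follows from the available data (see, e.g., [1, 2, 3, 4]). If the objective is Lipschitz and the noise is bounded, this guarantee can be made deterministic.

The δ-Lipschitz framework of Sergeyev, Candelieri, Kvasov, and Perego [1] does so through an inequality between two noisy values. Each trial produces a conical minorant, and a point is accepted when one of these minorants reaches the safety threshold. The method of [3] uses the same kind of rule, and pairwise inequalities also serve to test Lipschitz assumptions against data (see [5, 6]). For a scalar function, the extension formula of McShane [7] implies that combining several trials gives nothing more (see also [5]).

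An experiment, however, often returns several numbers, for instance, samples of the response of a controlled plant. If their rate of change and their noise are bounded jointly, the auxiliary outputs carry information on the objective. One may then try to strengthen the rule of [1] by inequalities that involve three, four, or more values. This paper establishes how far such a strengthening has to go.

The question is of Helly type. Fefferman and Shvartsman [8] proved that a Lipschitz selection of compact convex sets in $\mathbb R^m$ exists if it exists on every $2^m$ points, at the price of multiplying the Lipschitz constant by a factor depending on $m$. For smooth interpolation, such principles can fail when the factor must be close to one [9]. Vestfrid [10] studied approximation of maps that satisfy the pairwise inequality by Lipschitz maps. For trials at a single point, the corresponding results are the core-sets for enclosing balls, whose size is of order $\min\{m,1/\varepsilon\}$ (see [11, 12]). These results do not give the number of trials needed on an interval when both constants are to be nearly preserved.

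Here this number is found up to absolute constants, in the range of parameters stated in the abstract. In particular, already with two outputs, no rule that combines a bounded number of trials can match the use of all the data. The upper bound uses Maurey's sampling argument [13], a trace argument in the spirit of Bansal's rounding [14], and a cutoff of the kind used in Caccioppoli inequalities.

The paper is organized in the following way. Section 2 states the problem and treats the scalar case. Section 3 proves the upper bound. Section 4 constructs the matching example. Section 5 contains conclusions.

## 2. Problem statement and its analysis

Throughout, $|\cdot|$ is the Euclidean norm, $e_1$ is the first coordinate vector, and $y^{(1)}=\langle y,e_1\rangle$. Let $f:D=[a,b]\to\mathbb R^m$ be $L$-Lipschitz. A *trial* at $x$ returns

$$y=f(x)+\xi,\qquad |\xi|\le\delta .$$

The noise is otherwise arbitrary and, as in [1], can change when a trial is repeated. The first output is to be maximized and must never be observed below a threshold $h$. Thus, $x$ is *safe* if $f^{(1)}(x)-\delta\ge h$. For $m=1$ this is the problem of [1].

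**Definition 1.** Let $Z$ be a finite list of trials $(x_i,y_i)$ of $f$, and let $M\ge L$, $\Delta\ge\delta$. An *$(M,\Delta)$-model* of $Z$ is an $M$-Lipschitz map $F:D\to\mathbb R^m$ with $|F(x_i)-y_i|\le\Delta$ for all $i$. The list $Z$ is an *$(M,\Delta)$-certificate* for $x$ if all its $(M,\Delta)$-models satisfy $F^{(1)}(x)-\Delta\ge h$. Its *length* is the number of its trials.

If $Z$ is not an $(L,\delta)$-certificate for $x$, then some admissible function and noise reproduce $Z$ and violate the threshold at $x$. The definition therefore covers every valid way of deducing safety from $Z$. We begin with an essentially known fact (cf. [5, 7]).

**Theorem 1.** *The following two assertions hold.*

*i. One trial $(x_i,y_i)$ is an $(M,\Delta)$-certificate for $x$ if and only if*

$$y_i^{(1)}-M|x-x_i|-2\Delta\ge h. \tag{1}$$

*ii. If $m=1$, every $(L,\delta)$-certificate for $x$ contains one of length one.*

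*Proof.* Every model of the trial satisfies $F^{(1)}(t)\ge y_i^{(1)}-\Delta-M|t-x_i|$. Equality holds for the model $y_i-(\Delta+M|t-x_i|)e_1$, which proves (i).

For (ii), put $F(t)=\max_i(y_i-\delta-L|t-x_i|)$. This function is $L$-Lipschitz and $y_j-\delta\le F(x_j)\le f(x_j)\le y_j+\delta$. So it is a model, and $F(x)-\delta\ge h$ gives (1) for some $i$. ∎

Condition (1) with $(M,\Delta)=(L,\delta)$ is the expansion rule of [1]. Hence that rule cannot be improved for one output. The same is true when the bounds are imposed on each output separately.

For joint bounds, we compare short certificates with a cautious observer who uses all the trials but works with the constants $(1+\eta)L$ and $(1+\varepsilon)\delta$. Models and certificates with these constants are called *inflated*. We suppose that

$$0<\varepsilon\le\tfrac12,\qquad 0\le\eta\le\varepsilon,\qquad \ell:=L(b-a)/\delta\ge\varepsilon^{-1/2}, \tag{2}$$

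and put

$$\bar m=\min\{m,1/\varepsilon\},\qquad \kappa=\max\{\eta,\sqrt\varepsilon/\ell\},\qquad K=\sqrt{\frac{\bar m}{\varepsilon\kappa}} .$$

Notice that $\kappa\le\varepsilon$ and that $K$ is the quantity displayed in the abstract.

## 3. A reliable shortening of a certificate

The trials of a long certificate will be grouped into blocks, and each block will be thinned by the following lemma.

**Lemma 1.** *Let $v_1,\dots,v_q\in\mathbb R^m$ be unit vectors, let $\alpha\in\mathbb R^q$ be a probability vector, and let $\pi_2,\dots,\pi_q\ge0$ have sum at most one. Let $0<\gamma\le1$ and $n=\min\{m,\lceil\gamma^{-2}\rceil\}$. Then there is a probability vector $w$ with at most $5n$ nonzero entries such that the sums $H_j=\sum_{i\ge j}(w_i-\alpha_i)v_i$ satisfy*

$$|H_1|\le2\gamma,\qquad \sum_{j\ge2}\pi_j|H_j|^2\le4/n .$$

*Proof.* If $n=\lceil\gamma^{-2}\rceil$, let $w$ be the empirical distribution of $n$ independent draws from $\alpha$. Then $\mathbb E|H_j|^2\le1/n$ for each $j$. So some outcome has $|H_1|^2+\sum\pi_j|H_j|^2\le2/n$, which suffices.

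Now let $n=m$. By splitting indices into copies, to be merged at the end, we may assume that all $\alpha_i\le1/m$. Write $\sum\pi_j|H_j|^2=Q(w-\alpha)$. The quadratic form $Q$ is positive semidefinite and its diagonal entries are at most one. Let $w$ maximize

$$2|w-\alpha|^2-Q(w-\alpha)$$

subject to $0\le w_i\le1/m$, $\sum w_i=1$, and $H_1=0$.

Suppose that $t>2m+2$ entries of $w$ lie strictly between $0$ and $1/m$. The directions that are supported on these entries and preserve the equalities form a subspace of dimension at least $t-m-1>t/2$. On it, $Q$ has trace at most $t$, whereas $2|\cdot|^2$ has trace greater than $t$. The objective is then strictly convex along a feasible segment centred at $w$, which is impossible.

At most $m$ entries equal $1/m$, so $w$ has at most $3m+2\le5m$ nonzero entries. Since $\alpha$ is feasible,

$$Q(w-\alpha)\le2|w-\alpha|^2\le2(|w|^2+|\alpha|^2)\le4/m .\qquad ∎$$

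**Theorem 2.** *There is an absolute constant $C$ such that, under (2), every inflated certificate for a point $x$ contains an $(L,\delta)$-certificate for $x$ of length at most $CK$.*

*Proof.* Rescale arguments and values so that $(1+\eta)L=(1+\varepsilon)\delta=1$. Since $\eta\le\varepsilon$, the length of $D$ is now at most $\ell$.

*Step 1. The lowest inflated model.* Arrange the trial points together with $x$ as $x_0\le\dots\le x_N$. Let $i^*$ be the index of $x$, which carries no observation, and put $d_i=x_i-x_{i-1}$. The values of inflated models at these points are exactly the tuples satisfying

$$|F_i-F_{i-1}|\le d_i,\qquad |F_i-y_i|\le1\quad(i\ne i^*).$$

A certificate is nonempty, so this set is compact. Let $F$ minimize $F^{(1)}_{i^*}$ over it.

The true function satisfies the first group of constraints, and it satisfies the second group strictly. Hence the normal cone at $F$ is the sum of the normal cones of the two groups [15, Corollary 23.8.1]. Put $v_i=y_i-F_i$ for $i\ne i^*$, and $v_{i^*}=-e_1$. The optimality conditions give numbers $\lambda_i\ge0$ with $\lambda_{i^*}=1$, and vectors $\psi_i$ with $\psi_0=\psi_{N+1}=0$, such that

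$$\psi_i-\psi_{i+1}=\lambda_iv_i,\qquad |v_i|=1\ \text{ if }\lambda_i>0,\qquad F_i-F_{i-1}=d_i\frac{\psi_i}{|\psi_i|}\ \text{ if }\psi_i\ne0. \tag{3}$$

Discard the trials with $\lambda_i=0$ and renumber. Relations (3) remain true with the new gaps $d_i$.

*Step 2. A window on the polygon of multipliers.* The points $\psi_0,\dots,\psi_{N+1}$ are the corners of a closed polygon whose edge $i$ has direction $-v_i$. Take a piece of it between two consecutive visits to the origin. Parametrize this piece as $\psi(s)$ so that

$$|\psi'(s)|=|\psi(s)|=:\rho(s).$$

Then $s$ runs through all of $\mathbb R$, and $\int\rho\,ds$ is the finite length of the piece. Moreover, $|\rho'|\le\rho$ and $\rho(\pm\infty)=0$. Let $i(s)$ be the index of the current edge, taken right-continuous. Thus $\psi'=-\rho\,v_{i(s)}$ between corners.

Let $J=\{s:i(s)=i^*\}$, an interval that may be unbounded. Let $\sigma(s)=\int_0^s\mathbf 1_{\mathbb R\setminus J}$. Let $\mu$ be the measure with density $\rho$ and with an additional atom $(\eta/\varepsilon)|\psi_i|d_i$ at the parameter of each corner $\psi_i$. Put

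$$\gamma=\sqrt\varepsilon/300,\qquad n=\min\{m,\lceil\gamma^{-2}\rceil\}.$$

Let $V$ be the supremum of $\mu(\sigma^{-1}(I))$ over closed intervals $I$ of length $1/\gamma$. Fix such an $I$ with $\mu(\sigma^{-1}(I))\ge V/2$, and define

$$\beta(s)=\max\{0,\,1-\gamma\operatorname{dist}(\sigma(s),I)\},\qquad S=\{s:\operatorname{dist}(\sigma(s),I)\le1/\gamma\}.$$

The function $\beta$ is $\gamma$-Lipschitz, is constant on $J$, and vanishes at each finite end of the interval $S$. This interval either contains $J$ or is disjoint from it. Also, $\mu(S)\le3V$, and $S\setminus J$ consists of at most two intervals of total length at most $3/\gamma$.

*Step 3. Selection of the trials.* Cut $S\setminus J$, up to endpoints, into blocks $B=[s_0,s_1)$ of length $|B|\le1$. Use whichever of the following two requirements gives fewer blocks, the second being available for $\eta>0$:

$$\text{(I)}\ \int_B\sqrt\rho\,ds\le\gamma\sqrt{nV/\ell}\ \text{ for all }B,\qquad \text{(II)}\ |B|\le\gamma\sqrt{n\eta/\varepsilon}\ \text{ for all }B.$$

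By the Cauchy–Schwarz inequality, $\int_{S\setminus J}\sqrt\rho\,ds\le3\sqrt{V/\gamma}$. So the number of blocks can be made at most

$$2+3\gamma^{-1}+3\min\Big\{\gamma^{-3/2}\sqrt{\ell/n},\ \gamma^{-2}\sqrt{\varepsilon/(n\eta)}\Big\}. \tag{4}$$

The corners of a block are those with parameters in $(s_0,s_1]$. Put

$$A_B=\int_B\rho\,ds,\qquad r_B=\inf_B\rho,\qquad \mu_B=\mu((s_0,s_1]),$$

and let $d_B$ be the sum of $d_i$ over the corners of $B$. On the closure of $B$ we have $\rho\le3r_B$.

In case (I), $A_B^2/r_B\le3\gamma^2nV/\ell$ and $\sum d_B\le\ell$. In case (II), $A_B^2/r_B\le9\gamma^2n(\eta/\varepsilon)r_B$ and $(\eta/\varepsilon)\sum r_Bd_B\le3V$. In both cases,

$$\sum_B\frac{A_B^2d_B}{n\,r_B}\le27\gamma^2V. \tag{5}$$

Number the edges meeting a given block by $1,\dots,q$. Let $\alpha_i$ be the share of edge $i$ in $A_B$. Let $\pi_j=d_j/d_B$, or zero if $d_B=0$. Apply Lemma 1, and select the trials with $w_i>0$ together with the trial of the first edge.

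Each block contributes at most $6n$ trials, and $n$ is within an absolute factor of $\bar m$. By (4), the total number is $O(\bar m/\sqrt\varepsilon+K)$. This is $O(K)$, because $\bar m\le1/\varepsilon\le1/\kappa$.

*Step 4. The selected trials certify $x$.* Suppose that they have an $(L,\delta)$-model $G$ with $G^{(1)}(x)-\delta<h$. Put $z_i=G(x_i)-F_i$ and write $z_i-z_{i-1}=d_i\zeta_i$, with $\zeta_i=0$ if $d_i=0$. We use the inequality $(1+t)^{-2}\le1-t$, valid for $0\le t\le1/2$.

A selected trial satisfies $|v_i-z_i|\le1/(1+\varepsilon)$. Hence

$$2\langle v_i,z_i\rangle\ge\varepsilon+|z_i|^2,\qquad |z_i|\le2. \tag{6}$$

Since $F^{(1)}_{i^*}-1\ge h$, we also have

$$2\langle v_{i^*},z_{i^*}\rangle>2(1-\delta)\ge\varepsilon. \tag{7}$$

Finally, $G$ has Lipschitz constant $1/(1+\eta)$. Squaring this condition and using (3), we obtain at each corner

$$\langle\psi_i,z_i-z_{i-1}\rangle\le-\tfrac12|\psi_i|\,d_i\,(\eta+|\zeta_i|^2). \tag{8}$$

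Consider $P(s)=\langle\psi(s),z_{i(s)}\rangle$. It tends to zero at $\pm\infty$ and has derivative $-\rho\langle v_i,z_i\rangle$ on edge $i$. Its jumps are the left-hand sides of (8).

Fix a block, use its local numbering, and omit the subscript $B$ in $A_B,r_B,d_B$. Let $E=\sum d_i|\zeta_i|^2$, summed over its corners, and let $Y=(\sum w_i|z_i|^2)^{1/2}$. Since $|z_i-z_1|\le\sqrt{dE}$, we have $|z_1|\le Y+\sqrt{dE}$. Summation by parts and Lemma 1 give

$$\sum_i(w_i-\alpha_i)\langle v_i,z_i\rangle=\langle H_1,z_1\rangle+\sum_{j=2}^q d_j\langle H_j,\zeta_j\rangle\le2\gamma|z_1|+2\sqrt{dE/n}.$$

Together with (6) and (8), this yields

$$P(s_0)-P(s_1)\ge\tfrac12A(\varepsilon+Y^2)+\tfrac12r(\eta d+E)-2\gamma A|z_1|-2A\sqrt{dE/n}.$$

Write $\beta_0=\beta(s_0)$ and $\beta_1=\beta(s_1)$. We have $|B|\,|P(s_0)|\le3A|z_1|$, and $|z_1|\le2$ because the first trial is selected. Therefore

$$|(\beta_0^2-\beta_1^2)P(s_0)|\le\gamma|B|(2\beta_1+\gamma)|P(s_0)|\le6\gamma A\beta_1|z_1|+6\gamma^2A .$$

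Combine the last two estimates, using $\beta_1\le1$ and $8\gamma+2/\sqrt n\le14/\sqrt n$. We get

$$\begin{aligned}\beta_0^2P(s_0)-\beta_1^2P(s_1)\ \ge\ &\tfrac12\beta_1^2(\varepsilon A+\eta rd)-6\gamma^2A+\Big[\tfrac12A\beta_1^2Y^2-8\gamma A\beta_1Y\Big]\\ &+\Big[\tfrac12r\beta_1^2E-14A\beta_1\sqrt{dE/n}\Big].\end{aligned}$$

Completing the squares in the two brackets gives

$$\beta_0^2P(s_0)-\beta_1^2P(s_1)\ge\frac\varepsilon6\,\beta_1^2\mu_B-38\gamma^2A-98\,\frac{A^2d}{nr}. \tag{9}$$

If $J$ is nonempty and lies in $S$, regard it as one more block. As $\beta$ is constant on it, (7) and (8) give (9) for this block without the two negative terms.

Now sum (9) over all blocks. The left-hand side telescopes to zero, since at each end of $S$ either $\beta$ or $P$ vanishes. The intervals $(s_0,s_1]$ that meet $\sigma^{-1}(I)$ have $\beta_1^2\ge(1-\gamma)^2\ge1/2$ and total measure at least $V/2$. By (5),

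$$0\ge\frac{\varepsilon V}{24}-(38\cdot3+98\cdot27)\gamma^2V=\varepsilon V\Big(\frac1{24}-\frac{2760}{90000}\Big)>0 .$$

This contradiction proves the theorem. ∎

Replacing $f$ by $-f$ gives the same statement for upper bounds on the objective. These are the bounds used to discard points in the maximization phase of [1].

## 4. A problem where short certificates stop the expansion

Let us say that a method *uses certificates of length $k$* if it starts at the given safe point and each further trial point has an $(L,\delta)$-certificate consisting of at most $k$ earlier trials. The method may be randomized, may make any number of trials, and may use its whole history to choose points and certificates. The expansion rule of [1] has $k=1$.

In the example, the output winds around a circle at full speed and then leaves along a tangent towards the threshold. The noise pushes the observations outwards. Taken together, they prevent a model from cutting inside the circle, so no model gets far ahead of the true output. A short list of trials leaves room for many small shortcuts, and their sum carries a model below the threshold.

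**Theorem 3.** *Suppose that (2) holds, $m\ge2$, and $\varepsilon\le10^{-6}$. Then there are a function $f$, a noise rule, and a threshold $h$ such that all points of $D$ are safe and, for the initial point $a$, the following assertions hold.*

*i. A finite sweep from $a$ to the global maximizer $b$ has an inflated certificate, made of earlier trials, for each trial after the first.*

*ii. A method using certificates of length at most $10^{-7}K$ evaluates only points with $f^{(1)}(x)\le f^{(1)}(b)-0.9\,L(b-a)$.*

*Proof.* *Step 1. The problem.* Put

$$\tau=25\varepsilon,\quad \Theta=\frac1{100\sqrt\varepsilon},\quad R=\frac\varepsilon\kappa,\quad X=R\Theta,\quad q=\min\Big\{\Big\lfloor\frac{m-1}2\Big\rfloor,\Big\lfloor\frac{10^{-4}}\varepsilon\Big\rfloor\Big\}.$$

Then $\Theta\ge10$, $R\ge1$, $\eta X\le\varepsilon\Theta$, and $X\le\ell/100$.

If $q\ge1$, let $c_1,\dots,c_{2q}$ be the projections of the coordinate vectors of $\mathbb R^{2q}$ onto the hyperplane of vectors with zero coordinate sum. Place this hyperplane isometrically in the last $m-2$ coordinates of $\mathbb R^m$. The vectors $c_j$ have equal norms and zero sum. They have the following property:

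$$\text{for any at most $q$ indices $j$ there is $w$ in this hyperplane with } \langle w,c_j\rangle=1 \text{ for these } j,\quad |w|^2\le2q. \tag{10}$$

Indeed, take a vector with $q$ entries equal to $1$ and $q$ entries equal to $-1$. If $q=0$, use the single vector $c_1=0$ and $w=0$.

By rescaling, we may take

$$L=1,\qquad \delta=\sqrt{1+|c_1|^2}\in[1,\sqrt2),\qquad D=[0,b],\quad b=\ell\delta\ge100X .$$

Let $\omega(\theta)$ run at unit speed along the unit circle in the plane of the first two coordinates. Let $u=\omega'$, with the phase chosen so that $u(\Theta)=-e_1$. Define

$$f(x)=\begin{cases}R\,\omega(x/R),&0\le x\le X,\\ f(X)+(|x-2X|-X)\,e_1,&X\le x\le b,\end{cases}\qquad h=-X-\delta-6\varepsilon\Theta .$$

This function is $1$-Lipschitz and $f^{(1)}(X)=0$. The minimum of $f^{(1)}$ is $f^{(1)}(2X)=-X$, so all points are safe. Its maximum is $f^{(1)}(b)=b-3X$, which exceeds every value on $[0,2X]$ by at least $b-3X-R\ge0.9b$.

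The noise is chosen as follows, and its norm never exceeds $\delta$.

- In the very first trial, at $x=0$, it is $\tau\omega(0)-\sqrt{\delta^2-\tau^2}\,u(0)$.
- In every other trial at $x\in[0,X]$ it is $\omega(x/R)+c_j$, where $j$ changes cyclically as trials at $x$ are repeated.
- It is zero for $X<x<2X$, and it is $\delta e_1$ for $x\ge2X$.

*Step 2. Proof of (i).* Take a grid of mesh at most $\varepsilon/8$ containing $0$, $X$, $2X$, and $b$. After the first trial, visit its nodes from left to right and make $\max\{2q,1\}$ trials at each.

On $[0,X]$ all results have $y^{(1)}\ge-R-\delta\ge h+3$. On $[2X,b]$ they have $y^{(1)}\ge h+2\delta+6\varepsilon\Theta$. In both cases, (1) with the inflated constants certifies the current node and the next one. It remains to show that the trials made on $[0,X]$ certify all of $[X,2X]$.

Let $G$ be an inflated model of these trials. Average the squared constraints over $j$ and use $(1+\varepsilon)^2\delta^2\le\delta^2+5\varepsilon$. At each node of $[0,X]$ this gives

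$$|G(x)-(R+1)\omega(x/R)|^2\le1+5\varepsilon .$$

The map inside the norm is $4$-Lipschitz, so its norm is at most $1+3\varepsilon$ on all of $[0,X]$. Consequently, $z=G-f$ satisfies $\langle z(x),\omega(x/R)\rangle\ge-3\varepsilon$ there.

For the lead $T(x)=\langle z(x),u(x/R)\rangle$ we obtain, almost everywhere,

$$T'=\langle G',u\rangle-1-\langle z,\omega\rangle/R\le\eta+3\varepsilon/R .$$

The first trial gives $T(0)\le(1+\varepsilon)\delta-\sqrt{\delta^2-\tau^2}\le2\varepsilon$. Since $G^{(1)}(X)=-T(X)$, for $X\le x\le2X$ we have

$$G^{(1)}(x)-(1+\varepsilon)\delta\ge-X-\delta-(4\varepsilon+3\varepsilon\Theta+2\eta X)\ge h .$$

Assertion (i) follows.

*Step 3. Proof of (ii).* Put

$$N=\Big\lfloor\frac1{12000\sqrt{\varepsilon\kappa(2q+1)}}\Big\rfloor .$$

Since $\varepsilon\kappa(2q+1)\le2\cdot10^{-4}\varepsilon+\varepsilon^2$, we have $N\ge1$. Since $q+1\ge10^{-4}\bar m$,

$$\frac{(q+1)N}2\ge\frac1{48000\sqrt2}\sqrt{\frac{q+1}{\varepsilon\kappa}}\ge10^{-7}K .$$

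Let $Z$ be any list of at most $(q+1)N/2$ trials made in $[0,2X)$. We show that $Z$ is not an $(L,\delta)$-certificate for any $x\ge2X$. By induction, the method then never leaves $[0,2X)$, which proves (ii).

Partition the range $[0,\Theta]$ of the angle $\theta=x/R$ into $N$ equal arcs. Call an arc *sparse* if it contains at most $q$ trials of $Z$. At least half of the arcs are sparse.

On a sparse arc, let $\chi$ be the tent function equal to $0$ at the ends and $1$ in the middle. Let $w$ be given by (10) for the indices $j$ occurring in its trials. On the other arcs put $\chi=0$ and $w=0$. Define

$$r=\tau(1-12\chi),\qquad p=12\tau\chi\,w,\qquad t(\theta)=-\int_0^\theta(r+\tau),$$

$$G(R\theta)=(R+r(\theta))\,\omega\big(\theta+t(\theta)/R\big)+p(\theta).$$

The mean of $\chi$ is at least $1/4$, and $t'=\tau(12\chi-2)$. Therefore

$$t(\Theta)\ge\tau\Theta,\qquad |t|\le10\tau\Theta,\qquad |r|\le11\tau,\qquad |p|^2\le288q\tau^2. \tag{11}$$

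Let us check that $G$ is $1$-Lipschitz on $[0,X]$. It is continuous and piecewise smooth. By the choice of $N$,

$$r'^2+|p'|^2\le576\tau^2(2q+1)N^2/\Theta^2\le R\tau .$$

The numbers $1+r/R$ and $1+t'/R$ are positive, and $r+t'=-\tau$. Hence

$$\Big|\frac{d}{d\theta}G(R\theta)\Big|^2=R^2\Big(1+\frac rR\Big)^2\Big(1+\frac{t'}R\Big)^2+r'^2+|p'|^2\le R^2e^{-2\tau/R}+R\tau\le R^2 .$$

Next, let us check that $G$ fits $Z$. The value $G(0)=(R+\tau)\omega(0)$ is within $\delta$ of the result of the very first trial. Any other trial of $Z$ in $[0,X]$ has the form $y=(R+1)\omega(\theta)+c_j$. By construction, $r+\langle c_j,p\rangle=\tau$ at its angle, whether or not its arc is sparse. Using (11), we get

$$\begin{aligned}|y-G(R\theta)|^2&=(1-r)^2+4(R+1)(R+r)\sin^2\frac t{2R}+|c_j-p|^2\\ &\le\delta^2-2\tau+r^2+4t^2+|p|^2\\ &\le\delta^2-2\tau+(121+400\Theta^2+288q)\tau^2\ \le\ \delta^2 .\end{aligned}$$

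The last inequality holds because $400\Theta^2\tau=1$ and $(121+288q)\tau<1$.

At the end of the circle, $\tau\Theta\le t(\Theta)\le1/400$. Thus $|G(X)-f(X)|\le\tau+t(\Theta)\le\delta$, and

$$G^{(1)}(X)=-(R+\tau)\sin\frac{t(\Theta)}R\le-\frac{\tau\Theta}2<-6\varepsilon\Theta .$$

Continue $G$ as $f+G(X)-f(X)$ on $[X,2X]$, and as a constant afterwards. The trials in $(X,2X)$ are noiseless, so $G$ is an $(L,\delta)$-model of $Z$. For every $x\ge2X$,

$$G^{(1)}(x)-\delta<-X-\delta-6\varepsilon\Theta=h .$$

Therefore $Z$ does not certify $x$. ∎

**Corollary 1.** *Let $k^*$ be the least integer such that, in all problems with given $m$ and $\ell$, every inflated certificate contains an $(L,\delta)$-certificate for the same point of length at most $k^*$. Under the assumptions of Theorem 3,*

$$10^{-7}K\le k^*\le CK .$$

*In particular, up to absolute constants,*

$$k^*\asymp\varepsilon^{-3/4}\sqrt{\bar m\,L(b-a)/\delta}\quad\text{for }\eta=0,\qquad k^*\asymp\sqrt{\bar m}/\varepsilon\quad\text{for }\eta=\varepsilon .$$

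*Proof.* The upper bound is Theorem 2. The sweep of Theorem 3(i) uses certificates of length $k^*$ and reaches $b$, so Theorem 3(ii) gives the lower bound. ∎

The example does not rely on knowing the constants exactly. Assertion (ii) remains true if the method uses larger constants, since this only adds models. Assertion (i) holds for all constants between the true and the inflated ones. For $\eta>0$, the separation therefore also occurs when the Lipschitz constant is strictly overestimated, as is assumed in [1].

## 5. Conclusions

This paper has studied how many trials must be combined to prove a new point safe. For one output, the one-trial rule of the δ-Lipschitz framework certifies everything that can be certified. For several outputs with joint Euclidean bounds, two results have been established under assumptions (2).

1. Certificates of length $O(K)$ reproduce every safety conclusion that the whole history gives with the constants $(1+\eta)L$ and $(1+\varepsilon)\delta$. The bound stops growing with the number of outputs once $m\ge1/\varepsilon$.
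2. For $m\ge2$ and $\varepsilon\le10^{-6}$ this order is necessary. A method with shorter certificates can remain permanently cut off from the global maximum, although the whole interval is safe and can be proved so.

The absolute constants, including the restriction on $\varepsilon$, have not been optimized. The proof of the upper bound uses the ordering of an interval, and the corresponding question for multidimensional search domains is left open.
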